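\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On-line Learning with Restricted Training Sets and Rare Noise:\\ Convex Rules Can Be Glassy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study on-line learning with weight decay in a perceptron with $N$ inputs and $\alpha N$ recycled random binary patterns, and ask whether a convex loss guarantees a single stationary state. It is known to do so when the learning rate times the largest curvature of the loss is at most $2$. We prove that this fails drastically at every value above $2$, for specially constructed convex losses and a rare noise, of arbitrarily small variance, in the student's field. Given any non-convex loss with bounded Lipschitz derivative, we construct a convex loss whose on-line weight vector, started independently of the data, follows the batch gradient flow of the non-convex one over any fixed time interval. The underlying estimate also controls exponentially long times. For every $\alpha>1$ we obtain a strongly convex learning problem with at least $e^N$ macroscopically distinct metastable states, each lasting $e^{cN}$ steps. For large $\alpha$ we obtain one in which a student with a small positive initial overlap finds the teacher and stays there for $e^{cN}$ steps. In that example the minimizer of the loss has zero overlap, and so has every solution with non-negative susceptibility of the four-parameter stationary theory of Heimel and Coolen.
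\end{abstract}

\section{Introduction}

A quarter of a century ago, Heimel and Coolen \cite{HC} reduced on-line learning from a restricted training set, now called multi-pass stochastic gradient descent, to an effective process for one pattern. Their work followed the dynamical replica theory of \cite{CS}, and a cavity treatment came soon after \cite{LW}. On finite time intervals such mean-field equations have since been proved for gradient flow \cite{CCM}, for large batches \cite{Gerb}, and recently for single-example updates with smooth rules \cite{FW}. Long times are much less well understood. Quadratic losses can be solved \cite{Paq} and effective temperatures have been measured \cite{MU}, but the general long-time problem is left open in \cite{FW}.

The treatment of long times in \cite{HC} rests on two hypotheses. The first is that weight decay leads to a stationary state which has forgotten the initial condition. The second is that four scalars describe this state. The authors asked where the first holds and whether the second is exact. The natural place to expect a positive answer is the class of rules which derive from a convex loss, a class containing all five rules listed in \cite{HC}. With weight decay the objective is then strongly convex, and batch learning has a single attractor. Call the learning rate times the largest curvature of the loss the \emph{stiffness}. If the stiffness is at most $2$, each on-line update is a contraction and the initial condition is forgotten at a rate independent of $N$; this is the standard argument of \cite{HRS,DDB}.

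We show that just above stiffness $2$, convexity ceases to constrain the dynamics. We add one ingredient to the model of \cite{HC}: at a small fraction of the presentations, the student's field is read with an error. The variance of this noise can be as small as we please. For every $L>2$ we construct convex rules of stiffness at most $L$, independent of $N$, with the following behaviour.
\begin{enumerate}
\item Given any loss with bounded Lipschitz derivative and any $\alpha>0$, the whole weight vector follows the batch gradient flow of that loss on the same training set. This holds for data-independent initial states, over any fixed interval of flow time (theorem \ref{th:flow}).
\item For any $\alpha>1$ there are at least $e^N$ metastable states with exponentially long lifetimes (theorem \ref{th:glass}).
\item For large $\alpha$ and a positive initial overlap, the student learns a teacher on which the four-parameter theory, with non-negative susceptibility, predicts zero overlap (theorem \ref{th:learn}).
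\end{enumerate}
Thus, once rare noise is admitted, $2$ is the exact stiffness up to which convexity ensures the first hypothesis. Above it the second can fail completely. The rules are designed for the purpose, and we make no claim about the noiseless perceptron rule simulated in \cite{HC}.

Several earlier results are related. Large steps can produce cycles in gradient descent on convex losses \cite{Meng}, two-step maps have been used to study the regime beyond the stability edge \cite{CB}, and stochastic gradient descent can converge to a maximum in low-dimensional examples \cite{Ziyin}. Label noise drives a slow drift along a set of minimizers \cite{Blanc,LWA}. Reusing examples lets two-layer networks learn targets that are hard in a single pass \cite{Dandi}. Gradient methods can emulate computations when the sequence of examples is engineered \cite{CRW} or when a non-convex network is engineered \cite{AS}. In our setting both the patterns and their order are random, the student is a single unit, and only a scalar convex loss and a three-point noise law are chosen. The difficulty is that of order $N$ updates separate two presentations of the same pattern, and their combined effect must be controlled with exponentially small failure probability.

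Section \ref{sec:def} defines the model and the rule. Section \ref{sec:ineq} proves an inequality from which all three theorems follow; on a first reading only its statement, proposition \ref{prop:main}, is needed. Section \ref{sec:flow} derives the effective batch process, and section \ref{sec:stat} treats the stationary state.

\section{Definitions}\label{sec:def}

There are $p=\alpha N$ patterns $\xi^\mu$, independent and uniform on $\{-1,1\}^N$, and a fixed teacher $\tau\in\{-1,1\}^N$. We write $u^\mu=\xi^\mu/\sqrt N$, which is a unit vector. The local fields of a student $\sigma\in\RR^N$ and of the teacher are $x^\mu(\sigma)=u^\mu\cdot\sigma$ and $y^\mu=u^\mu\cdot\tau$. The overlaps are $R=\sigma\cdot\tau/N$ and $Q=|\sigma|^2/N$. Here $|\cdot|$ is the Euclidean norm; the $\ell^1$ norm is $|\cdot|_1$. `With high probability' means with probability tending to one as $N\to\infty$.

At step $m$ an index $\mu(m)$ is drawn uniformly and a noise value $\zeta_m$ is drawn from a fixed bounded law, all independently. The student is updated by
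\begin{equation}\label{eq:update}
\sigma(m+1)=\Big(1-\frac{\gamma}{N}\Big)\Big\{\sigma(m)+\eta\,u^{\mu(m)}F\big(x^{\mu(m)}(\sigma(m))+\zeta_m,\;y^{\mu(m)}\big)\Big\}.
\end{equation}
We call the rule \emph{convex with stiffness at most $L$} if
\[
0\le \eta F(x,y)-\eta F(x',y)\le L\,(x'-x)\qquad\text{for all }x\le x'\text{ and all }y.
\]
Then $\eta F=-\partial_x\ell$ for a loss $\ell$ which is convex in $x$. Up to factors $1+O(1/N)$, (\ref{eq:update}) is stochastic gradient descent on the strongly convex function
\begin{equation}\label{eq:objective}
\mathcal E(\sigma)=\frac1\alpha\sum_\mu\EE_\zeta\,\ell(x^\mu(\sigma)+\zeta,y^\mu)+\frac\gamma2|\sigma|^2 .
\end{equation}

A \emph{target rule} is a measurable function $\Phi(x,y)$ with $|\Phi|\le1$ which is $1$-Lipschitz in $x$. It need not be monotone. Its batch flow with decay $\lambda>0$ is
\begin{equation}\label{eq:flow}
\dot w=B(w),\qquad B(w)=-\lambda w+\frac1\alpha\sum_\mu u^\mu\,\Phi(x^\mu(w),y^\mu).
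\end{equation}
Any bounded rule that is uniformly Lipschitz in $x$ takes this form after rescaling time.

Our construction has three parameters, $b\ge1$ and $0<\varepsilon\le\delta\le1/2$. Put $h=\varepsilon\delta$. Let $[x]$ denote the point of $[-b,b]$ nearest to $x$, and let $T$ be the continuous odd function with
\[
T(x)=x\quad(0\le x\le b),\qquad T(x)=\big[(1+\delta)(3b-x)\big]\quad(x\ge b).
\]
The rule, the decay and the noise are
\begin{equation}\label{eq:rule}
\eta F(x,y)=h\,\Phi(x,y)-2h[x]+T(x)-x,\qquad \gamma=h\lambda,\qquad
\zeta=\begin{cases}0&\text{with probability }1-\varepsilon,\\ \pm3b&\text{with probability }\varepsilon/2\text{ each.}\end{cases}
\end{equation}
The slope of $\eta F$ lies between $-3h$ and $-h$ for $|x|<b$, and between $-2-\delta-h$ and $-1+h$ for $|x|>b$. So the rule is convex with stiffness at most $2+2\delta$. The noise has variance $9b^2\varepsilon$. We always choose $b$ first, then $\delta$ small, then $\varepsilon$ small, so the stiffness can be put below any $L>2$ and the variance below any positive number. If $2/\varepsilon$ is an integer, the noise can be replaced by listing each pattern $2/\varepsilon$ times, two of the copies carrying an offset. The process is then ordinary uniform sampling from a fixed finite sum of convex losses.

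The mechanism is as follows. The term $-2h[x]$ makes the rule convex. A noisy presentation throws the field of a pattern out of the window $[-b,b]$, and the next presentation of that pattern reflects it back, as in the reflection method of Motzkin and Schoenberg \cite{MS}. The round trip sends $x$ to $(1+\delta)^2x$. Round trips start with probability $\varepsilon$, so they supply a mean force close to $+2hx$. This cancels the convexifying term and leaves $h\Phi$.

\section{The comparison inequality}\label{sec:ineq}

Let $J_{\mu\nu}=u^\mu\cdot u^\nu$ for $\mu\ne\nu$, and $J_{\mu\mu}=0$. We call the training set \emph{regular} if, for each $k\le p$, every $k\times k$ principal submatrix of $J$ has operator norm at most $C_0(k/N)^{1/4}$. The constant $C_0=C_0(\alpha)$ is fixed in lemma \ref{lem:regular}. With $\Lambda=1+C_0\alpha^{1/4}$, regularity gives
\[
\sum_\mu x^\mu(v)^2\le\Lambda|v|^2\quad(v\in\RR^N),\qquad \Big|\sum_\mu a_\mu u^\mu\Big|^2\le\Lambda|a|^2\quad(a\in\RR^p).
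\]
We shall compare the student with a slowly moving point of the polyhedron
\[
P_b=\{z\in\RR^N:\ |x^\mu(z)|\le b\text{ for all }\mu\}.
\]

\begin{proposition}\label{prop:main}
Fix $b\ge1$ and $\alpha,\lambda,r,S,\kappa>0$. For all sufficiently small $\delta$, and then all sufficiently small $\varepsilon$, there is $c>0$ such that the following holds for large $N$, with $M=\lceil SN/h\rceil$. Take any target rule, any regular training set and any $\sigma(0)$ with $|\sigma(0)|\le r\sqrt N$. Fix points $z(0),\dots,z(M)\in P_b$ with $|z(m)|\le r\sqrt N$ and $|z(m)-z(m-1)|\le rh/\sqrt N$. Run (\ref{eq:update}) with (\ref{eq:rule}), and put $d(m)=\sigma(m)-z(m)$. Then with probability at least $1-e^{-cN}$, for all $n\le M$,
\begin{equation}\label{eq:main}
|d(n)|^2\le|d(0)|^2+2\sum_{m=1}^n d(m)\cdot\Big\{\frac hN B(\sigma(m))-z(m)+z(m-1)\Big\}+\kappa N .
\end{equation}
\end{proposition}

Both $\sigma(0)$ and $z$ may depend on the training set. The probability refers only to $\mu(\cdot)$ and $\zeta$. The proof needs one estimate for the interference between patterns and one for a single pattern.

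\subsection{Interference between patterns}

\begin{lemma}\label{lem:regular}
If $C_0(\alpha)$ is large enough, the training set is regular with high probability.
\end{lemma}

\begin{proof}
For a unit vector $a\in\RR^p$ we have $a\cdot Ja=N^{-1}\sum_i\{(\sum_\mu a_\mu\xi^\mu_i)^2-1\}$. This is an average of independent centred sub-exponential variables. By Bernstein's inequality \cite{Ver}, its modulus exceeds $t$ with probability at most $2e^{-cN\min(t,t^2)}$. For $t=\frac12C_0(k/N)^{1/4}$ and $C_0\ge1$ this is at most $2e^{-c'C_0\sqrt{kN}}$, where $c'=c'(\alpha)>0$. The norm of a symmetric $k\times k$ matrix is at most twice the largest modulus of its quadratic form on a $\frac14$-net of the sphere, and such a net needs at most $9^k$ points. Over all supports this makes at most $(9ep/k)^k\le e^{C(\alpha)\sqrt{kN}}$ vectors. For large $C_0$ the total failure probability is at most $2pe^{-\sqrt N}$.
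\end{proof}

For $a\in\RR^p$ put $\nu(a)=|a|_1+|a|^2$. For any sequence indexed by steps, an interval used as a subscript denotes the sum over that interval, as in $a_I=\sum_{l\in I}a_l$.

\begin{lemma}\label{lem:order}
Let the training set be regular. Let $a_l,a'_l\in\RR^p$ and $\pi_l\ge0$ be given for $l$ in a finite integer interval $I$. Suppose that $\nu(a_{I'})\le\pi_{I'}$ and $\nu(a'_{I'})\le\pi_{I'}$ for every interval $I'\subseteq I$. Then
\[
\Big|\sum_{l<l'}a_l\cdot Ja'_{l'}\Big|\le C_1\,\pi_I\,(\pi_I/N)^{1/4},\qquad C_1=C_1(\alpha).
\]
\end{lemma}

\begin{proof}
We first show that $\nu(a),\nu(a')\le s$ implies
\begin{equation}\label{eq:bilinear}
|a\cdot Ja'|\le6C_0\,s^{5/4}N^{-1/4}.
\end{equation}
For $s<1$ this follows from $|J_{\mu\nu}|\le C_0(2/N)^{1/4}$. For $s\ge1$ we use the block decomposition familiar from compressed sensing. Sort the coordinates of $a$ by decreasing modulus and cut them into blocks of size $k=\lceil s\rceil$. The norm of each block after the first is at most $k^{-1/2}$ times the $\ell^1$ norm of its predecessor. The norms of the blocks therefore add up to at most $|a|+|a|_1/\sqrt k\le2\sqrt s$. Do the same for $a'$. Any two blocks involve at most $4s$ coordinates, so $|a\cdot Ja'|\le4s\,C_0(4s/N)^{1/4}$. This gives (\ref{eq:bilinear}).

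We now use induction on the length of $I$, in the manner of Young's estimate for Stieltjes sums \cite{Young}. Choose $j\in I$ such that the parts $I_-$ and $I_+$ strictly before and after $j$ each have weight at most $\pi_I/2$. The ordered sum over $I$ equals those over $I_-$ and $I_+$, plus $a_{I_-}\cdot Ja'_{\{j\}\cup I_+}+a_j\cdot Ja'_{I_+}$. Its modulus is thus at most $(2^{-1/4}C_1+12C_0)\pi_I^{5/4}N^{-1/4}$. Take $C_1=12C_0/(1-2^{-1/4})$.
\end{proof}

\subsection{A single pattern}

Put $t(x)=|x-T(x)|$ and $D(x,z)=(x-z)^2-(T(x)-z)^2$. Note that $|T|\le b$ and that $[x]$ lies between $T(x)$ and $x$.

\begin{lemma}\label{lem:single}
Let $x\in\RR$ and $|z|\le b$. Then $D(x,z)\ge0$ and $D(x,0)\ge\frac13\{t(x)+t(x)^2\}$. If $\zeta=\pm3b$ and $X=T(x+\zeta)-\zeta$, then
\begin{equation}\label{eq:trip}
(T(X)-z)^2-(x-z)^2\le4\delta\,[x]\,([x]-z)+13b^2\delta^2 .
\end{equation}
\end{lemma}

\begin{proof}
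We have $D(x,z)=(x-T(x))(x+T(x)-2z)$, which vanishes for $|x|\le b$. For $x\ge b$, inspection of the three linear pieces of $T$ gives $x+T(x)\ge2b$, so $D\ge0$. Also $x+T(x)\ge t(x)-2b$. Adding this to twice the previous bound gives $3(x+T(x))\ge1+t(x)$, and hence the second claim. The case $x\le-b$ is symmetric.

For $|v|\le2b$ we have $T(\pm3b+v)=-[(1+\delta)v]$. Applying this twice gives $T(X)=[(1+\delta)^2x]$ whenever $|x|\le2b$. Clipping does not increase the distance to $z$, so (\ref{eq:trip}) follows for $|x|\le b$ by expanding the square.

For $|x|>b$ the right side of (\ref{eq:trip}) is non-negative, and we check that the left side is not positive. If $b<|x|\le2b$, then $T(X)=[x]$. If $2b<|x|<3b$, then $T(X)=[x]$ when $\zeta$ has the sign of $x$. For the other sign $X=x$, and the left side is $-D(x,z)$. If $|x|\ge3b$, then $|x-z|\ge2b\ge|T(X)-z|$.
\end{proof}

\subsection{Proof of proposition \ref{prop:main}}

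In this proof $C$ denotes constants depending only on $b,\alpha,\lambda,r,S$, and $C_\delta$ may also depend on $\delta$. Neither depends on $\varepsilon$ or $N$. Note that $hM\le CN$ and $\varepsilon M\le CN/\delta$.

Let $x_m$, $z_m$ and $y_m$ be the fields of $\sigma(m)$, $z(m)$ and $\tau$ on pattern $\mu(m)$. Define the kick $q_m=\eta F(x_m+\zeta_m,y_m)$, and the state and field just after it by $\sigma^+(m)=\sigma(m)+q_mu^{\mu(m)}$ and $x_m^+=x_m+q_m$. With $X_m=T(x_m+\zeta_m)-\zeta_m$, the rule (\ref{eq:rule}) gives
\begin{equation}\label{eq:reset}
|x^+_m-X_m|\le3bh,\qquad|X_m|\le4b,\qquad|x_m^+|\le5b .
\end{equation}
Step $m$ is \emph{quiet} if $\zeta_m=0$ and \emph{noisy} otherwise. A pattern is \emph{pending} if its most recent presentation was noisy. Put
\[
Y_m=\begin{cases}2h\,(\Phi(x_m,y_m)-2[x_m])\,([x_m]-z_m)&m\text{ quiet},\\ 4\delta\,[x_m]\,([x_m]-z_m)&m\text{ noisy},\end{cases}
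\qquad Y'_m=\one_{\{m\text{ quiet}\}}\min(t(x_m),1).
\]
With probability at least $1-e^{-cN}$, where $c$ may depend on all parameters except $N$, the following hold during the first $M$ steps.
\begin{enumerate}
\item[(a)] At most $2\varepsilon M$ steps are noisy.
\item[(b)] At most $2\varepsilon p$ patterns are pending at any time.
\item[(c)] At most $2\varepsilon^2M$ noisy steps present a pattern which is already pending.
\item[(d)] Each partial sum of $Y_m$, or of $Y_m'$, is within $\varepsilon N$ of the corresponding sum of conditional means given the past.
\end{enumerate}
To see this, condition on $\mu(\cdot)$. Then (a) and (b) are Chernoff bounds, with a union bound over times in (b). The count in (c) has mean at most $\varepsilon^2M$ and changes by at most $2$ when one $\zeta_m$ changes, so the bounded differences inequality applies. Statement (d) is Azuma's inequality, applied without the conditioning. The rest of the proof is deterministic, on the event (a)--(d).

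\medskip\noindent\emph{Step 1: the total size of the kicks.}
We have $|\sigma(m+1)|^2\le|\sigma^+(m)|^2=|\sigma(m)|^2+(x_m^+)^2-x_m^2$. By (\ref{eq:reset}), the increment is at most $-D(x_m,0)+Ch$ at a quiet step and at most $C-x_m^2$ at a noisy step. Summing, and using (a) and lemma \ref{lem:single}, we get
\begin{equation}\label{eq:budget}
\max_{m<M}|\sigma^+(m)|^2+\sum_{m\text{ quiet}}\{t(x_m)+t(x_m)^2\}+\sum_{m\text{ noisy}}x_m^2\le CN/\delta .
\end{equation}
Give step $m$ the weight $\omega_m=|q_m|+q_m^2+\varepsilon+\one_{\{m\text{ noisy}\}}$. At a quiet step $|q_m|\le t(x_m)+3bh$, and at a noisy step $|q_m|\le|x_m|+5b$. Hence
\begin{equation}\label{eq:weight}
\sum_{m<M}\omega_m\le CN/\delta .
\end{equation}

\medskip\noindent\emph{Step 2: kicks do not pile up on a few patterns.}
Let $e_\mu$ be the standard basis of $\RR^p$ and put $a_l=q_le_{\mu(l)}$. We claim that, for small $\delta$, every interval $I$ of steps with $\omega_I\le\delta^8N$ satisfies
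\begin{equation}\label{eq:pile}
|a_I|^2\le26b\,\omega_I .
\end{equation}
For two presentations $m\le m'$ of the same pattern $\mu$, define the interference and the decay between them by
\[
H(m,m')=\sum_{m\le l<m'}J_{\mu\,\mu(l)}\,q_l,\qquad W(m,m')=\frac\gamma N\sum_{m\le l<m'}x^\mu(\sigma^+(l)).
\]
The update (\ref{eq:update}) gives
\begin{equation}\label{eq:between}
x^+_{m'}-x^+_m=\sum_{m<l\le m',\ \mu(l)=\mu}q_l+H(m,m')-W(m,m').
\end{equation}
Any linear combination of the $H(m,m')$ is an ordered sum as in lemma \ref{lem:order}: a term $sH(m,m')$ contributes $se_\mu$ to $a'_{m'}$ and $-se_\mu$ to $a'_m$.

We prove (\ref{eq:pile}) by induction on the length of $I$. It is clear for a single step. If it holds for all proper subintervals, then splitting off the last step gives $|a_I|^2\le52b\,\omega_I$. So $\nu(a_{I'})\le53b\,\omega_{I'}$ for all intervals $I'\subseteq I$.

For each pattern presented in $I$, let $m_\mu$ and $m'_\mu$ be its first and last presentation there. By (\ref{eq:between}),
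\[
(a_I)_\mu=q_{m_\mu}+(x^+_{m'_\mu}-x^+_{m_\mu})+W(m_\mu,m'_\mu)-H(m_\mu,m'_\mu).
\]
Multiply by $(a_I)_\mu$ and sum over $\mu$. The first term gives at most $|a_I|\sqrt{\omega_I}$. The second gives at most $10b\,\omega_I$, by (\ref{eq:reset}). By (\ref{eq:budget}), the vector of the $W$'s has norm at most
\[
\frac{\gamma|I|}{N}\sqrt{CN/\delta}\le\frac{C\varepsilon|I|}{\sqrt N}\le\frac{C\omega_I}{\sqrt N}\le C\delta^4\sqrt{\omega_I},
\]
so for small $\delta$ the third term gives at most $|a_I|\sqrt{\omega_I}$.

For the fourth term, apply lemma \ref{lem:order} with $\pi_l=53b\,\omega_l+\nu(a'_l)$. The hypothesis on $a'$ holds because each pattern has at most two entries, and these cancel when both lie in $I'$. The total weight is $\pi_I\le53b\,\omega_I+2\nu(a_I)\le159b\,\omega_I$. So this term gives at most $C\delta^2\omega_I$, which is below $\omega_I$ for small $\delta$.

Altogether $|a_I|^2\le2|a_I|\sqrt{\omega_I}+11b\,\omega_I\le\frac12|a_I|^2+13b\,\omega_I$. This proves (\ref{eq:pile}).

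\medskip\noindent\emph{Step 3: noisy kicks are undone.}
We show that for each $n\le M$
\begin{equation}\label{eq:undone}
\sum_{m<n\text{ noisy}}D(X_m,z_m)-\sum_{m<n\text{ quiet}}D(x_m,z_m)\le C\delta N+C_\delta\sqrt\varepsilon\,N .
\end{equation}
Cut the steps before $n$ as follows. Take the longest initial interval, possibly empty, of weight at most $\delta^8N$, and call it a \emph{stretch}. Set the next step aside, and repeat. By (\ref{eq:weight}) there are at most $C_\delta$ stretches.

A noisy step $m$ is \emph{matched} if the next presentation $m'$ of the same pattern is quiet and lies in the same stretch. An unmatched noisy step was set aside, or its pattern is still pending from it at the end of its stretch, or it is followed by another noisy presentation. By (b) and (c) there are at most $C_\delta\varepsilon N$ of these, and each contributes at most $C$ to (\ref{eq:undone}). Quiet steps outside matched pairs can be dropped, since $D\ge0$.

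For a matched pair we claim that
\begin{equation}\label{eq:pair}
D(X_m,z_m)-D(x_{m'},z_{m'})\le C\big\{h+|W(m,m')|+|z_{m'}-z_m|+|H(m,m')|\big\}.
\end{equation}
Indeed $x_{m'}-x_m^+=H-W$ by (\ref{eq:between}). If $|x_{m'}-X_m|\le b$, use that $D$ is Lipschitz for $|x|\le5b$, $|z|\le b$. Otherwise use that the left side is at most $C$.

We sum (\ref{eq:pair}) over the matched pairs. The terms $h$ give at most $C\varepsilon N$. For each $l$, the pairs with $m\le l<m'$ belong to distinct pending patterns. So by (b), (\ref{eq:budget}) and the Cauchy--Schwarz inequality, the next two terms give at most
\[
C\sum_{l<M}\sqrt{2\varepsilon p\Lambda}\,\Big\{\frac\gamma N|\sigma^+(l)|+|z(l+1)-z(l)|\Big\}\le C_\delta\sqrt\varepsilon\,N .
\]
Finally, in a stretch $I$ write $\sum|H(m,m')|$ as a linear combination with coefficients $\pm1$, and form the corresponding $a'$. Pairs belonging to the same pattern do not overlap, so every coordinate of every $a'_{I'}$ has modulus at most $2$. Together with (\ref{eq:pile}), this shows that lemma \ref{lem:order} applies with
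\[
\pi_l=27b\,\omega_l+3\cdot\one_{\{l\text{ belongs to a matched pair}\}} .
\]
The stretch contains at most $\omega_I$ noisy steps, so $\pi_I\le C\omega_I$ and $\sum|H|\le C\delta^2\omega_I$. By (\ref{eq:weight}), the sum over all stretches is at most $C\delta N$. This proves (\ref{eq:undone}).

\medskip\noindent\emph{Step 4: the remaining drift.}
Put
\[
A_m=|\sigma^+(m)-z(m)|^2-|d(m)|^2=(x_m^+-z_m)^2-(x_m-z_m)^2 .
\]
At a quiet step, $x_m^+=T(x_m)+h(\Phi(x_m,y_m)-2[x_m])$ and $|T(x_m)-[x_m]|\le t(x_m)$. Hence
\[
A_m\le-D(x_m,z_m)+Y_m+Ch\{t(x_m)+h\}.
\]
At a noisy step, (\ref{eq:trip}), (\ref{eq:reset}) and $h\le\delta^2$ give $A_m\le D(X_m,z_m)+Y_m+C\delta^2$. By (a), (\ref{eq:budget}) and (\ref{eq:undone}),
\[
\sum_{m<n}A_m\le\sum_{m<n}Y_m+C\delta N+C_\delta\sqrt\varepsilon\,N .
\]
Write $x^\mu$ and $z^\mu$ for the fields of $\sigma(m)$ and $z(m)$. Since $\varepsilon\cdot4\delta=4h$, the convexifying term cancels in the conditional mean of $Y_m$. That mean is
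\[
\frac{2h}p\sum_\mu\Phi(x^\mu,y^\mu)\,([x^\mu]-z^\mu),
\]
up to an error of at most $Ch\varepsilon$. To remove the clipping, we use
\[
|x-[x]|\le\varepsilon^{-1/2}\min(t(x),1)+\varepsilon^{1/2}x^2 ,
\]
which follows by considering separately whether the left side is below or above $\varepsilon^{-1/2}$. By (d) for $Y'$ and (\ref{eq:budget}), we have $\sum_{m<M}p^{-1}\sum_\mu\min(t(x^\mu),1)\le CN/\delta$. Also $p^{-1}\sum_\mu(x^\mu)^2\le C/\delta$ at every step. So removing the clipping costs at most $C_\delta\sqrt\varepsilon N$ in total. By (d) for $Y$,
\begin{equation}\label{eq:A}
\sum_{m<n}A_m\le\frac{2h}N\sum_{m<n}d(m)\cdot\{B(\sigma(m))+\lambda\sigma(m)\}+C\delta N+C_\delta\sqrt\varepsilon\,N .
\end{equation}
It remains to include the decay and the motion of $z$. Convexity of $|\cdot|^2$ gives
\[
|d(m+1)|^2\le|d(m)|^2+A_m-2d(m+1)\cdot\Big\{\frac{h\lambda}N\sigma^+(m)+z(m+1)-z(m)\Big\}.
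\]
Sum this over $m<n$ and insert (\ref{eq:A}). Replace $\sigma^+(m)$ by $\sigma(m+1)$, and shift the range of the sum on the right of (\ref{eq:A}) to $1\le m\le n$. By (\ref{eq:budget}), both changes cost an amount that stays bounded as $N\to\infty$. We obtain (\ref{eq:main}) with error $C\delta N+C_\delta\sqrt\varepsilon N+O(1)$. Choosing first $\delta$ and then $\varepsilon$ small completes the proof. \qed

\section{Effective batch process}\label{sec:flow}

\begin{theorem}\label{th:flow}
Let $\Phi$ be a target rule, let $\alpha,\lambda,S,\kappa>0$, and let $L>2$. Take $b$ sufficiently large, then $\delta$ sufficiently small, then $\varepsilon$ sufficiently small, all independent of $N$. Then (\ref{eq:rule}) is a convex rule with stiffness at most $L$ and noise variance at most $\kappa$. If $\sigma(0)=w(0)$ does not depend on the patterns and $|\sigma(0)|\le\sqrt N$, then with high probability
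\[
\max_{m\le SN/h}\big|\sigma(m)-w(hm/N)\big|\le\kappa\sqrt N ,
\]
where $w$ is the batch flow (\ref{eq:flow}) on the same training set.
\end{theorem}

The number of passes through the data, $S/(\alpha h)$, does not grow with $N$. To apply proposition \ref{prop:main} we must show that $w$ stays near $P_b$.

\begin{lemma}\label{lem:dist}
Let the training set be regular and let $|w|\le r\sqrt N$. If $b\ge b_0(\alpha,r)$, the projection $z$ of $w$ onto $P_b$ satisfies $|z|\le|w|$ and
\[
|w-z|^2\le2\sum_\mu x^\mu(w)^2\,\one_{\{|x^\mu(w)|>b\}} .
\]
\end{lemma}

\begin{proof}
Since $0\in P_b$, we have $|z|\le|w|$. The optimality conditions give $w-z=\sum_\mu n_\mu u^\mu$, where $n_\mu$ vanishes unless $|x^\mu(z)|=b$, and $n_\mu x^\mu(z)\ge0$. There are at most $\Lambda r^2N/b^2$ such indices. For large $b$, regularity therefore gives $|n|^2\le2|w-z|^2$. Moreover
\[
|w-z|^2=\sum_\mu n_\mu\{x^\mu(w)-x^\mu(z)\}\le\sum_\mu|n_\mu|\,(|x^\mu(w)|-b)_+ .
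\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of theorem \ref{th:flow}]
Here $C$ and $r$ depend only on $\alpha,\lambda,S$. On a regular training set $B$ is $C$-Lipschitz and $|B(w)+\lambda w|\le C\sqrt N$. Hence $|w(s)|$ and $|\dot w(s)|$ are at most $r\sqrt N$ for $s\le S+2$.

We first bound the large fields at a fixed time $s$. Let $0<\vartheta<1/2$ and let $A$ be a set of $k=\lceil\vartheta p\rceil$ patterns. Let $w^A$ be the flow with these patterns omitted from the sum in (\ref{eq:flow}). On a regular training set the omitted force has norm at most $C\sqrt k$. So $|w(s)-w^A(s)|\le C\sqrt k$ by Gronwall's inequality, and also $|w^A(s)|\le r\sqrt N$.

Condition on the patterns outside $A$, and suppose that $|w^A(s)|\le r\sqrt N$. The fields $x^\mu(w^A(s))$, $\mu\in A$, are then independent and sub-Gaussian, with $\EE\exp\{(x^\mu)^2/4r^2\}\le\sqrt2$. The sum of their squares exceeds $t$ with probability at most $2^{k/2}e^{-t/4r^2}$. There are at most $(e/\vartheta)^k$ sets $A$. So with high probability
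\[
\max_{|A|=k}\ \sum_{\mu\in A}x^\mu(w(s))^2\le C\vartheta\log(e/\vartheta)\,N .
\]
At most $\Lambda r^2N/b^2$ fields exceed $b$ in modulus, and for large $b$ this is less than $k$.

Fix a mesh $\Delta\in(0,1)$. Take $\vartheta$ small and then $b$ large. By lemma \ref{lem:dist}, with high probability each of the finitely many points $w(j\Delta)$, $j\Delta\le S+2$, is within $\Delta^2\sqrt N$ of its projection onto $P_b$. Interpolate these projections linearly. This gives a path $\tilde z$ in $P_b$ whose position and velocity are both within $C\Delta\sqrt N$ of those of $w$.

Apply proposition \ref{prop:main} to $z(m)=\tilde z(hm/N)$, with $\Delta^2$ in place of $\kappa$. Since
\[
\Big|z(m)-z(m-1)-\frac hNB(z(m))\Big|\le\frac hN\,C\Delta\sqrt N ,
\]
inequality (\ref{eq:main}) yields $|d(n)|^2\le C\Delta^2N+(Ch/N)\sum_{m=1}^n|d(m)|^2$. By Gronwall's inequality, $|d(n)|\le C\Delta\sqrt N$ for all $n\le M$. The constant does not depend on $\Delta$, $b$, $\delta$ or $\varepsilon$, so a small $\Delta$ gives the theorem.
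\end{proof}

\section{Stationary state}\label{sec:stat}

For comparison, we first record the known behaviour below the threshold \cite{HRS,DDB}.

\begin{proposition}\label{prop:contract}
Let the rule be convex with stiffness at most $2$, and let $0<\gamma<N$. For any training set, two runs of (\ref{eq:update}) with the same $\mu(\cdot)$ and $\zeta$ satisfy
\[
|\sigma(m)-\sigma'(m)|\le e^{-\gamma m/N}|\sigma(0)-\sigma'(0)| .
\]
\end{proposition}

\begin{proof}
The map $x\mapsto x+\eta F(x+\zeta,y)$ has slope between $-1$ and $1$, and a kick leaves the components orthogonal to $u^{\mu(m)}$ unchanged. The decay supplies the contraction.
\end{proof}

In this regime there is a unique stationary law, approached at a rate independent of $N$ in the time $m/N$. Above the threshold we shall use the following consequence of proposition \ref{prop:main}.

\begin{lemma}\label{lem:trap}
Fix $b\ge1$ and $\alpha,\lambda,r,\rho,\beta>0$. For small $\delta$ and then small $\varepsilon$ there is $c>0$ such that the following holds for large $N$. Let the training set be regular. Let $z\in P_b$ satisfy $|z|\le r\sqrt N$ and
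\begin{equation}\label{eq:shell}
v\cdot B(z+v)\le-\beta N\qquad\text{whenever }\rho\sqrt N\le|v|\le3\rho\sqrt N .
\end{equation}
If $|\sigma(0)-z|\le\rho\sqrt N$, then with probability at least $1-e^{-cN}$ the process (\ref{eq:update}), (\ref{eq:rule}) satisfies $|\sigma(m)-z|\le2\rho\sqrt N$ for all $m\le e^{cN}$.
\end{lemma}

\begin{proof}
Use proposition \ref{prop:main} with constant $z$, $S=2\rho^2/\beta$ and $\kappa=\rho^2$. Restart it at every step $m_0\le e^{cN}$ at which $|d(m_0)|\le\rho\sqrt N$. By the Markov property and a union bound, all these inequalities hold with probability at least $1-e^{-cN}$, if $c$ is small.

Suppose that $n\le e^{cN}$ is the first step with $|d(n)|>2\rho\sqrt N$. Let $m_0$ be the last earlier step with $|d(m_0)|\le\rho\sqrt N$. By (\ref{eq:reset}), one step increases $|d|^2$ by at most $36b^2+\gamma r^2$. So (\ref{eq:shell}) applies to $d(m)$ for all $m_0<m\le n$. If $n-m_0\le M$, then (\ref{eq:main}) gives $|d(n)|^2\le2\rho^2N$. Otherwise it gives $|d(m_0+M)|^2\le(2\rho^2-2\beta S)N<0$. Both are impossible.
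\end{proof}

We shall also use that the teacher is close to $P_b$. With high probability $\sum_\mu(y^\mu)^4\le4p$. Lemma \ref{lem:dist} then shows that, for large $b$,
\begin{equation}\label{eq:teacher}
\operatorname{dist}(s\tau,P_b)\le C(\alpha)\sqrt N/b\qquad(0\le s\le2).
\end{equation}

\subsection{Exponentially many metastable states}

\begin{theorem}\label{th:glass}
Let $\alpha>1$, $L>2$ and $\kappa>0$. There are a convex rule with stiffness at most $L$, a decay $\gamma>0$, a noise of variance at most $\kappa$, and constants $c>0$ and $\rho\in(0,1]$, all independent of $N$, with the following property. With high probability over the training set, there are at least $e^N$ points $z_j$ at mutual distances at least $5\sqrt N$ such that a student started within $\rho\sqrt N$ of any $z_j$ stays within $2\rho\sqrt N$ of it for $e^{cN}$ steps, with probability at least $1-e^{-cN}$.
\end{theorem}

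In particular, the time needed to forget the worst initial condition is exponential in $N$, although (\ref{eq:objective}) is smooth and strongly convex uniformly in $N$.

\begin{proof}
We build one well around the teacher and then translate it.

\emph{One well.} Rudelson and Vershynin \cite{RV} proved that, for $n\ge N$ and $t>0$, the smallest singular value of an $n\times N$ matrix of independent signs is at most $t(\sqrt n-\sqrt{N-1})$ with probability at most $(Ct)^{n-N+1}+e^{-cn}$, with absolute constants. Apply this with a small fixed $t$ to every set of $p-\lfloor\vartheta N\rfloor$ patterns. Since $\alpha>1$, a union bound works for small $\vartheta>0$. So there is $c_1>0$ such that, with high probability,
\begin{equation}\label{eq:spread}
\sum_{\mu\notin A}x^\mu(v)^2\ge c_1|v|^2\qquad\text{for all }v\in\RR^N\text{ and all }|A|\le\vartheta N .
\end{equation}
Choose $\Pi\ge4$ with $\Lambda/(\Pi-2)\le c_1/2$. Let $\varphi$ be odd and $\Pi$-periodic, equal to $-x$ for $0\le x\le1$, to $x-2$ for $1\le x\le2$, and to $0$ for $2\le x\le\Pi/2$. The target rule is $\Phi(x,y)=\varphi(x-y)$. For all $x$ we have
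\[
x\varphi(x)\le-x^2\,\one_{\{|x|\le1\}}+\frac{x^2}{\Pi-2}.
\]
Choose $\rho\le1$ with $9\Lambda\rho^2\le\vartheta$. If $|v|\le3\rho\sqrt N$, at most $\vartheta N$ fields of $v$ exceed $1$ in modulus. So (\ref{eq:spread}) gives
\begin{equation}\label{eq:well}
\sum_\mu x^\mu(v)\,\varphi(x^\mu(v))\le-\tfrac12c_1|v|^2 .
\end{equation}

\emph{Translates.} We use Dirichlet's pigeonhole argument. Let $K$ be a large integer, and give $\RR^N$ the centred Gaussian measure with covariance $b^2I$. By \v Sid\'ak's inequality \cite{Sidak}, an intersection of symmetric slabs has at least the product of their measures. So $P_{b/4}$ has measure at least $6^{-p}$. Cut the circle $\RR/\Pi\ZZ$ into $K$ equal arcs, and classify the points of $P_{b/4}$ by the arcs containing their $p$ fields. Some class has measure at least $(6K)^{-p}$.

A ball of radius $5\sqrt N$ has volume at most $(50\pi e)^{N/2}$, and hence measure at most $(5\sqrt e/b)^N$. A maximal $5\sqrt N$-separated subset of the class therefore has at least $(6K)^{-p}\{b/(5\sqrt e)\}^N$ points. This exceeds $e^N$ once $b$ is large in terms of $K$ and $\alpha$. Subtract one of these points from all of them. We obtain separated points $z'_j\in P_{b/2}$ whose fields all lie within $\Pi/K$ of $\Pi\ZZ$.

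Let $\tau'$ be the projection of $\tau$ onto $P_{b/2}$. By (\ref{eq:teacher}), $|\tau'-\tau|\le\sqrt N/K$ for large $b$. Put $z_j=\tau'+z'_j\in P_b$. By (\ref{eq:spread}), $|z_j|\le r\sqrt N$ with $r=b\sqrt{\alpha/c_1}$. The vector with entries $x^\mu(z_j)-y^\mu$ lies within $C\sqrt N/K$ of $(\Pi\ZZ)^p$, where $C$ depends only on $\alpha$. Since $\varphi$ is periodic and $1$-Lipschitz, (\ref{eq:well}) gives
\[
v\cdot B(z_j+v)\le-\frac{c_1}{2\alpha}|v|^2+\Big(\frac CK+\lambda r\Big)\sqrt N\,|v|\qquad(|v|\le3\rho\sqrt N).
\]
Choose $K$ large, then $b$ large, then $\lambda$ small. Then (\ref{eq:shell}) holds at every $z_j$ with $\beta=c_1\rho^2/4\alpha$, and lemma \ref{lem:trap} completes the proof.
\end{proof}

\subsection{Failure of the four-parameter theory}

Let $R_*\in(1,2)$ be the positive solution of $R=2\tanh2R$.

\begin{theorem}\label{th:learn}
For all $R_0\in(0,1]$ and $\kappa>0$ there is $\alpha_0$ such that the following holds for every $\alpha\ge\alpha_0$ and $L>2$. There are a convex rule with stiffness at most $L$, odd in $x$ and even in $y$, a decay $\gamma>0$, a symmetric noise of variance at most $\kappa$, and constants $c,C>0$, all independent of $N$, with the following property. If $\sigma(0)\in\{-1,1\}^N$ does not depend on the patterns and has overlap $R\ge R_0$, then with high probability
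\[
|\sigma(m)-R_*\tau|\le\kappa\sqrt N\qquad\text{for all }CN\le m\le e^{cN}.
\]
\end{theorem}

\begin{proof}
Use (\ref{eq:rule}) with $\Phi(x,y)=-\cos(2y)\sin x$, which has the stated symmetries. For fixed $\sigma$, the mean of $B(\sigma)+\lambda\sigma$ over the patterns is
\[
B_0(\sigma)=\frac N2\nabla\{\chi(\sigma+2\tau)+\chi(\sigma-2\tau)\},\qquad\chi(v)=\prod_i\cos(v_i/\sqrt N).
\]
Uniformly over $v$ with components bounded by a constant, we have in Euclidean and operator norm respectively
\[
N\nabla\chi=-v\,e^{-|v|^2/2N}+o(\sqrt N),\qquad N\nabla^2\chi=(vv^T/N-I)\,e^{-|v|^2/2N}+o(1).
\]
So for $\sigma$ with bounded components,
\[
B_0(\sigma)=k\,\{2\tanh(2R)\,\tau-\sigma\}+o(\sqrt N),\qquad k=e^{-(Q+4)/2}\cosh2R .
\]
In particular $B_0(R_*\tau)=o(\sqrt N)$. The Jacobian at that point is $-k\{I-4\cosh^{-2}(2R_*)\,\tau\tau^T/N\}+o(1)$, and $4\cosh^{-2}(2R_*)<1/2$. At a general point the Jacobian is $\EE\{\xi\xi^T\partial_x\Phi\}$. It has norm at most $1$. By the Cauchy--Schwarz inequality it changes by at most $\sqrt3\,|\sigma-\sigma'|/\sqrt N$ between two points. Hence we can fix $\rho\le\min(\kappa,1)/3$ and $c_2>0$, independent of $\alpha$, such that
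\begin{equation}\label{eq:local}
v\cdot B_0(R_*\tau+v)\le-c_2|v|^2+o(N)\qquad(|v|\le3\rho\sqrt N).
\end{equation}

The flow of the leading term of $B_0$, started at $\sigma(0)$, has the form $R(s)\tau+f(s)\{\sigma(0)-R(0)\tau\}$, where
\[
\dot R=k\,(2\tanh2R-R),\qquad\dot f=-kf,\qquad f(0)=1 .
\]
Along it $R_0\le R\le2$ and $Q\le5$, so the components stay bounded and $k\ge e^{-9/2}$. It is therefore within $\frac14\rho\sqrt N$ of $R_*\tau$ at a time $S$ depending only on $R_0$ and $\rho$.

Next we compare $B$ with $B_0$, for $\alpha\ge2$. With high probability $\sum_\mu u^\mu(u^\mu)^T$ has norm at most $C\alpha$ with an absolute constant \cite{Ver}. Then $B$ has an absolute Lipschitz constant for $\lambda\le1$. For fixed $\sigma$ and a fixed unit vector $v$, the quantity $v\cdot\{B(\sigma)+\lambda\sigma-B_0(\sigma)\}$ is a sum of $p$ independent centred sub-Gaussian terms of scale $C/(\alpha\sqrt N)$. It exceeds $t\sqrt N$ with probability at most $e^{-c\alpha t^2N}$. Take a union bound over a $\frac12$-net of unit vectors and a $\sqrt{N/\alpha}$-net of the ball $|\sigma|\le6\sqrt N$; there are at most $(C\sqrt\alpha)^N$ pairs. With high probability, and with an absolute constant $C$,
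\begin{equation}\label{eq:uniform}
\sup_{|\sigma|\le6\sqrt N}|B(\sigma)-B_0(\sigma)|\le\big\{6\lambda+C\sqrt{(\log\alpha)/\alpha}\,\big\}\sqrt N .
\end{equation}

Now take $\alpha$ large and $\lambda$ small. By (\ref{eq:uniform}) and Gronwall's inequality, $|w(S)-R_*\tau|\le\frac12\rho\sqrt N$. Let $z$ be the projection of $R_*\tau$ onto $P_b$. For large $b$, (\ref{eq:teacher}) gives $|z-R_*\tau|\le\frac18\rho\sqrt N$, and (\ref{eq:teacher}), (\ref{eq:local}) and (\ref{eq:uniform}) give (\ref{eq:shell}) with $\beta=c_2\rho^2/2$. By theorem \ref{th:flow}, the student is within $\rho\sqrt N$ of $z$ at step $\lfloor SN/h\rfloor$, with high probability. From that step on, lemma \ref{lem:trap} applies.
\end{proof}

The stationary theory of \cite[section 5]{HC} has as unknowns $Q$, $R$, a persistent variance and a susceptibility $g$. Two of its equations, with the average over $\zeta$ included, are
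\[
R=\frac\eta\gamma\,\langle y\overline F\rangle,\qquad
\overline F=\Big\langle F\Big(Ry+Z+\tilde Z+\zeta+\frac{\eta g}\alpha\overline F,\;y\Big)\Big\rangle_{\tilde Z,\zeta},
\]
where $y$, $Z$ and $\tilde Z$ are independent centred Gaussian variables. Take the rule of theorem \ref{th:learn} and any $g\ge0$. Since $F$ decreases in $x$ and is even in $y$, the second equation has a unique solution $\overline F(Ry+Z,|y|)$, which is non-increasing in its first argument. Pairing $y$ with $-y$ gives $R\langle y\overline F\rangle\le0$. The first equation then forces $R=0$, whereas the student stays for an exponentially long time at $R/\sqrt Q$ as close to $1$ as we please.

The same example shows that on-line updates and recycling are both needed. The objective (\ref{eq:objective}) is even and strongly convex, so its batch gradient flow converges to $\sigma=0$. For an infinite training set the overlap obeys $\dot R=-\gamma R+\eta\langle yF\rangle$ with Gaussian fields \cite{HC}, and the same pairing gives $|R(t)|\le e^{-\gamma t}|R(0)|$.

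\section{Conclusion}

We have determined how far convexity and weight decay guarantee loss of memory in on-line learning with noisy fields. Up to stiffness $2$, every convex rule forgets its initial condition at a rate independent of $N$. For every larger bound on the stiffness there are convex rules which, with a rare noise, reproduce any given bounded Lipschitz batch flow. Such rules can have exponentially many long-lived states, and they can learn a teacher that is invisible to the minimizer of their own loss.

The cause is the pairing of successive presentations of one pattern. It belongs to the short-time part of the retarded self-interaction, which the four-parameter theory discards. Theorem \ref{th:learn} shows that this part can determine the persistent order parameters.

Our rules are constructed, and the size of the noise is matched to the rule. Theorem \ref{th:glass} does not say which of its states a random initial condition reaches. It remains open whether a noiseless convex rule on independent patterns can have exponentially many metastable states, and whether any of the classical rules does.

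\end{document}
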